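# Reweighted Active Set Method for Doubly Stochastic Sparse Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a strongly convex average of $n$ smooth convex functions plus a regularizer that separates over $k$ blocks. Cost is the number of partial gradients, each taken of one component in one block. With condition number $\kappa$, the mini-batch randomized block coordinate descent (MRBCD) method needs $\mathcal O(k(n+\kappa)\log(1/\epsilon))$ of them, and its accelerated successors need $\mathcal O(k(n+\sqrt{n\kappa})\log(1/\epsilon))$. We ask how much can be saved when the solution has only $q$ nonzero blocks. We propose a reweighted active set method whose expected cost is $\mathcal O(q(n+\sqrt{n\kappa})\log(1/\epsilon))$, the accelerated rate for a known support, plus a search cost that does not depend on $\epsilon$. For $q\le\sqrt k$ the search cost is $\widetilde{\mathcal O}(q(nk+\sqrt{nk\kappa}))$, so the factor $k$ in front of $\sqrt{n\kappa}$ falls to $q\sqrt k$ even before any block is identified. The method does not know $q$ and needs no nondegeneracy condition. We also prove a lower bound for all randomized algorithms. It matches the upper bound up to logarithms of $n,k,\kappa$ once $\log(1/\epsilon)$ is at least of order $q\log(nk\kappa)$.

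## 1 Introduction

Sparse estimators such as the Lasso, the group Lasso and the elastic net are defined by problems of the form

$$\widehat\theta=\operatorname*{argmin}_\theta\ \mathcal P(\theta),\qquad \mathcal P=\mathcal F+\mathcal R,\qquad \mathcal F=\frac1n\sum_{i=1}^nf_i,\qquad \mathcal R(\theta)=\sum_{j=1}^kr_j(\theta_j),\tag{1.1}$$

where $\theta_1,\dots,\theta_k$ are blocks of coordinates. Doubly stochastic methods access $\mathcal F$ through the partial gradients $\nabla_jf_i$. Let $\kappa$ be the ratio of the smoothness constant of the $f_i$ to the strong convexity constant of $\mathcal F$. Zhao, Yu, Wang, Arora and Liu [18, Theorem 4.2] showed that MRBCD reaches accuracy $\epsilon$ with $\mathcal O((nk+k\kappa)\log(1/\epsilon))$ partial gradients. They also observed that an active set speeds up the method on sparse problems. Their Remark 4.4 leaves the size of this gain open, and suggests the bound $\mathcal O((nk+q\kappa)\log(1/\epsilon))$ if all iterates are $q$-sparse.

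One line of later work adds momentum. Katyusha [1] and the doubly stochastic method ADSG [16] need $\mathcal O(k(n+\sqrt{n\kappa})\log(1/\epsilon))$ partial gradients. Accelerated coordinate descent [11] needs $\mathcal O(nk\sqrt{L_{\max}/\mu}\log(1/\epsilon))$, where $L_{\max}$ is the blockwise smoothness constant and $\mu$ is the strong convexity constant. None of these bounds improves when $\widehat\theta$ is sparse.

A second line of work studies identification of the support, either implicitly [14] or by safe screening [13]. In particular, Bao, Gu and Huang [3] combine screening with MRBCD, and so replace the dimension by that of the screened problem. However, a block is discarded only after the error falls below a threshold set by its slack in the optimality conditions. The slacks can be arbitrarily small, and until then the method pays for all blocks. Accelerated bounds that depend on the support are also known for $\ell_1$-regularized PageRank [12, 19], but they use the special structure of that problem.

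We propose a reweighted active set (RAS) method that uses only the sparsity of $\widehat\theta$. If $\widehat\theta$ has $q$ nonzero blocks and the initial objective gap is $\Delta_0$, its expected number of partial gradients is

$$\mathcal O\Big(q\big(n+\sqrt{n\kappa}\big)\log\frac{\Delta_0}{\epsilon}+q\big(nk+\sqrt{nk\kappa}+q\sqrt{n\kappa}\big)\log^3(2k\kappa)\Big).\tag{1.2}$$

The main new feature is the term $\sqrt{nk\kappa}$. For small $q$ and large $\kappa$, finding the whole support costs polynomially less than the $k\sqrt{n\kappa}$ that the accelerated bounds charge for a single halving of the error. We then show that the search cost $q(nk+\sqrt{nk\kappa})$ is necessary at high accuracy for every randomized algorithm. This determines the gain from an active set in that regime, up to logarithmic factors. At low accuracy the two bounds can differ by a further factor of order $q$.

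The closest methods that use only sparsity of the solution are those of Ilandarideva, Juditsky, Lan and Li [9] and of Garber [7]. They center their steps at a hard thresholded iterate, an idea that we borrow. Sparsity improves their condition number, but every iteration still uses the gradient in all coordinates. Our multiplicative reweighting is in the spirit of Clarkson [6], Christiano et al. [5], and the adaptive regularization of Axiotis and Sviridenko [2]. Our inner solver adapts known accelerated variance reduction schemes [1, 8, 10, 20]. The lower bound uses hidden directions and flat regions from Woodworth and Srebro [17], the soft projection of Carmon et al. [4], and random assignment of the links of a chain to components, as in, for example, [21].

## 2 Notations and Assumptions

For a set $I$ of blocks, $v_I$ is the vector that equals $v$ on $I$ and is zero elsewhere. Given positive weights $w_1,\dots,w_k$, we write

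$$\|v\|_w^2=\sum_jw_j\|v_j\|^2,\qquad \|v\|_{1/w}^2=\sum_j\|v_j\|^2/w_j .$$

**Assumption 2.1.** *Every $f_i$ is convex and has a $T$-Lipschitz gradient.*

**Assumption 2.2.** *$\mathcal F$ is $\mu$-strongly convex.*

**Assumption 2.3.** *Every $r_j$ is proper, closed and convex, and its proximal operator is available.*

**Assumption 2.4.** *$\widehat\theta$ has at most $q$ nonzero blocks, where $1\le q\le k$.*

The first three assumptions are also made in [18], where $T$ is called $T_{\max}$. The fourth always holds with $q=k$. The method knows $T$ and $\mu$, but not $q$. We set

$$\kappa=T/\mu,\qquad K=16\kappa^2k,\qquad \operatorname{gap}(\theta)=\mathcal P(\theta)-\mathcal P(\widehat\theta).$$

A pair $(x,\rho)$ is *valid* if $\operatorname{gap}(x)\le\mu\rho^2/2$. This implies $\|x-\widehat\theta\|\le\rho$.

As in [18], *cost* means the number of evaluations of some $\nabla_jf_i$. Values of the $f_i$ are not available. Proximal steps and vector operations are not counted, and our bounds make no claim about them.

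## 3 Method

The RAS method keeps an active set $\mathcal A$ of blocks that are certified to be nonzero in $\widehat\theta$. It optimizes over $\mathcal A$ while this makes progress. When progress stalls, it searches for missing blocks.

All certificates come from one proximal gradient step. Let $\mathcal Q=\mathcal F+\psi$, with $\psi$ proper, closed and convex, have minimizer $\theta^*$. Define

$$\theta^+=\operatorname*{argmin}_v\Big\{\langle\nabla\mathcal F(\theta),v\rangle+\psi(v)+\tfrac T2\|v-\theta\|^2\Big\},\qquad e=\nabla\mathcal F(\theta^+)-\nabla\mathcal F(\theta)+T(\theta-\theta^+).\tag{3.1}$$

This step costs $2nk$ and gives $e\in\partial\mathcal Q(\theta^+)$. It satisfies

$$\|e\|\le2T\|\theta-\theta^*\|,\qquad \|e\|^2\le2T[\mathcal Q(\theta)-\mathcal Q(\theta^*)],\qquad \mathcal Q(\theta^+)-\mathcal Q(\theta^*)\le\frac{\|e\|^2}{2\mu}.\tag{3.2}$$

Indeed, $\|e\|\le T\|\theta-\theta^+\|$ because $\mathrm{Id}-\nabla\mathcal F/T$ is nonexpansive. The map $\theta\mapsto\theta^+$ is nonexpansive, fixes $\theta^*$, and decreases $\mathcal Q$ by at least $\frac T2\|\theta-\theta^+\|^2$. This gives the first two bounds, and strong convexity gives the third.

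For $\mathcal Q=\mathcal P$ we write $\mathrm{Check}(\theta)=(\theta^+,\|e\|/\mu)$. This is a valid pair whose radius is at most $2\kappa\|\theta-\widehat\theta\|$.

### 3.1 Variance Reduction with Two Snapshots

All our subproblems have the form

$$\mathcal Q(\theta)=\mathcal F(\theta)+\psi(\theta),\qquad \psi(\theta)=\mathcal R(\theta)+\tfrac12\|\theta-y\|_{1/w}^2.\tag{3.3}$$

A block with a small weight $w_j$ is held close to $y_j$, so it can be sampled rarely.

---

**Algorithm 1** $\mathrm{Solve}(\theta,y,w,V)$. The blocks in $V$ and the remaining blocks have separate snapshots, each refreshed at its own rate.

1. Let $I_1=V$ and $I_2=V^c$. For $l=1,2$ let $s_l=T\sum_{j\in I_l}w_j$. Set
$$N=nk+\sum_l\sqrt{n|I_l|s_l},\qquad \beta_l=\frac{2s_l}N,\qquad \alpha=\frac1{1+\beta_1+\beta_2}.$$
2. Set $z=\widetilde\theta^1=\widetilde\theta^2=\theta$. Compute $\nabla_{I_l}\mathcal F(\widetilde\theta^l)$ now and whenever $\widetilde\theta^l$ changes.
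3. Repeat $\lceil20N\rceil$ times:
   - Set $\bar\theta=\alpha(z+\beta_1\widetilde\theta^1+\beta_2\widetilde\theta^2)$ and $v=\sum_l\nabla_{I_l}\mathcal F(\widetilde\theta^l)$.
   - For each nonempty $I_l$, draw $i$ uniformly and draw $j\in I_l$ with probability $p_j=Tw_j/s_l$. Add $[\nabla_jf_i(\bar\theta)-\nabla_jf_i(\widetilde\theta^l)]/p_j$ to $v_j$.
   - Set $z^+=\operatorname{argmin}_u\{\langle v,u\rangle+\psi(u)+\frac N2\|u-z\|_{1/w}^2\}$ and $\bar\theta^+=\bar\theta+\alpha(z^+-z)$.
   - For each $l$, set $\widetilde\theta^l\leftarrow\bar\theta^+$ with probability $(\beta_l+\frac12)/(3N)$. Set $z\leftarrow z^+$.
4. Return $\widetilde\theta^1$.

---

### 3.2 Search by Reweighting

Given a valid pair $(x,\rho)$, Algorithm 2 tries to halve the radius. The integer $b$ is a guess for the number of blocks outside $\mathcal A$ that matter at scale $\rho$.

---

**Algorithm 2** $\mathrm{Halve}(x,\rho,\mathcal A,b)$. Most blocks start with a small weight, which grows when the block carries a large subgradient.

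1. Let $V$ consist of $\mathcal A$ and the $b$ blocks outside $\mathcal A$ with the largest $\|x_j\|$ (all of them if there are fewer). Set
$$c=x_V,\qquad H=b\lceil\log_2(4k)\rceil,\qquad \tau=\frac1H,\qquad \delta=\frac{\mu\rho^2}{100H},\qquad \bar w=\frac{1000}{\mu H}.$$
2. Set $w_j=\bar w$ for $j\in V$, and $w_j=\bar w/k$ otherwise.
3. Repeat $4H$ times:
   - Set $y=(1-\tau)x+\tau c$ and $z=x$. Let $\mathcal Q$ be as in (3.3).
   - Repeat $z\leftarrow\mathrm{Solve}(z,y,w,V)$ until the step (3.1) for $\mathcal Q$ at $z$ gives a pair $(x^+,e)$ with $\|e\|_w^2\le\delta$.
   - Set $g_j=e_j-(x_j^+-y_j)/w_j$ for all $j$, so that $g\in\partial\mathcal P(x^+)$. Set $\sigma^2=(\delta+\|g\|_w^2)/\bar w$.
   - If $\langle g,x^+-x\rangle\le6\delta$, set $x\leftarrow x^+$.
   - For every $j$ with $w_j<\bar w$, set $w_j\leftarrow w_j(1+\min\{1,\|g_j\|^2/\sigma^2\})$.
4. Return $x$.

---

### 3.3 The Active Set Strategy

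The *restricted problem* is to minimize $\mathcal F(\theta)+\sum_{j\in\mathcal A}r_j(\theta_j)$ over vectors supported on $\mathcal A$. Let $\theta^{\mathcal A}$ be its solution, which is $0$ if $\mathcal A=\emptyset$.

We solve it using only the blocks in $\mathcal A$. Start from the point $z$ obtained by applying the restricted version of Check to $x_{\mathcal A}$. Then repeat $z\leftarrow\mathrm{Solve}(z,z,w,\mathcal A)$ with all $w_j=4/\mu$. Stop when the restricted Check at $z$ returns a point with the required radius, and output that point.

---

**Algorithm 3** The RAS method. To *adopt* a pair means to make it the current pair $(x,\rho)$, to stop and output $x$ if $\mu\rho^2/2\le\epsilon$, and otherwise to add to $\mathcal A$ every $j$ with $\|x_j\|>2\rho$.

Set $\mathcal A=\emptyset$ and adopt $\mathrm{Check}(\theta^{(0)})$. Then repeat the following round.

1. Set $\ell=\log K+nk/[(|\mathcal A|+1)(n+\sqrt{n\kappa})]$. Compute $z$ with $\|z-\theta^{\mathcal A}\|\le e^{-\ell}\rho/(4\kappa)$, and let $(x',\rho')=\mathrm{Check}(z)$.
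2. If $\rho'\le e^{-\ell}\rho$, adopt $(x',\rho')$ and start the next round. Otherwise the round has *stalled*: adopt $(x',\rho')$ if $\rho'<\rho$, and go to step 3.
3. (*Search.*) For $b=1,2,4,\dots$:
   - Set $z=x$. For $s=0,\dots,\lceil\log_2(2\kappa K)\rceil-1$, set $z\leftarrow\mathrm{Halve}(z,2^{-s}\rho,\mathcal A,b)$.
   - If $\mathrm{Check}(z)$ has radius at most $\rho/K$, adopt it and start the next round.

---

## 4 Theory

We begin with two lemmas. The first says that the cost of a subproblem is governed by sums of weights.

**Lemma 4.1.** *Let $\mathcal Q$ be as in (3.3), with $\mathcal Q(\theta)<\infty$. Algorithm 1 has expected cost $\mathcal O(N)$, and its output $\theta'$ satisfies*

$$\mathbb E\,\mathcal Q(\theta')-\min\mathcal Q\le\tfrac18[\mathcal Q(\theta)-\min\mathcal Q].$$

The second says that a total weight of $\mathcal O(1/\mu)$ outside $V$ is enough to halve the radius.

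**Lemma 4.2.** *For any input with $\mathcal P(x)<\infty$, the following hold throughout Algorithm 2.*

1. *The weights satisfy $\bar w/k\le w_j<2\bar w$ and $\sum_{j\notin V}w_j\le5000/\mu$.*
2. *$\mathcal P(x)$ exceeds its input value by at most $0.24\mu\rho^2$.*

*If moreover $(x,\rho)$ is valid and at most $b$ blocks $j\notin\mathcal A$ have $\|\widehat\theta_j\|>\rho/k$, then the output is valid with radius $\rho/2$.*

The proofs are in Appendices A and B. Giving every block a weight of order $1/\mu$ would make $N$ of order $nk+k\sqrt{n\kappa}$. The weights in Lemma 4.2 give instead

$$N=\mathcal O\big(nk+\sqrt{nk\kappa}+|V|\sqrt{n\kappa}\big).\tag{4.1}$$

### 4.1 Upper Bound

**Theorem 4.3.** *Let Assumptions 2.1–2.4 hold, let $\operatorname{gap}(\theta^{(0)})\le\Delta_0$, and let $0<\epsilon\le\Delta_0$. Algorithm 3 stops almost surely, and its output $x$ always satisfies $\operatorname{gap}(x)\le\epsilon$. Its expected cost is*

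$$\mathcal O\Big(q\big(n+\sqrt{n\kappa}\big)\log\frac{\Delta_0}{\epsilon}+q\big(nk+\sqrt{nk\kappa}+q\sqrt{n\kappa}\big)\log^3K\Big),$$

*with a universal constant.*

The full proof is in Appendix C. In outline, a round stalls only if some missing block is within a polynomial factor of the current radius. The search then certifies that block, so there are at most $q$ searches. A search pays only for the missing blocks near its own scale, and each block is near the scale of at most three searches.

The bound compares with earlier ones as follows. If $q\le\sqrt k$ and $\kappa\ge nk$, it is smaller than the accelerated bound $k(n+\sqrt{n\kappa})\log(\Delta_0/\epsilon)$ by a factor $\Omega(\sqrt k/(q\log^3K))$ at every accuracy $\epsilon\le\Delta_0/2$. For all parameters, the gain is of order $k/q$ as $\epsilon\to0$. If $\log(\Delta_0/\epsilon)\ge q\log^3K$, the cost is

$$\mathcal O\big((nk+\sqrt{nk\kappa}+q\sqrt{n\kappa})\log(\Delta_0/\epsilon)\big).$$

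In this range RAS therefore attains and improves the complexity suggested in [18, Remark 4.4], with no assumption on the iterates.

**Remark 4.4 (Approximate sparsity).** The proof counts only blocks with $\|\widehat\theta_j\|>\sqrt{2\epsilon/\mu}/K^2$. Theorem 4.3 thus holds whenever $q\ge1$ bounds the number of such blocks.

**Remark 4.5 (Blockwise smoothness).** Suppose that each $\nabla_jf_i$ is $L_{\max}$-Lipschitz in $\theta_j$. Qu and Richtárik [15, Section 5] analyze an accelerated proximal coordinate method with block probabilities $p_j$ and a parameter $0<a\le\min_jp_j$. Started at $\theta$, its expected error after $t$ steps is at most

$$\frac{4}{((t-1)a+2)^2}\Big[(1-a)\big(\mathcal Q(\theta)-\mathcal Q(\theta^*)\big)+\frac{a^2}2\sum_j\frac{L_{\max}}{p_j^2}\|\theta_j-\theta_j^*\|^2\Big].$$

Take $p_j=a(1+\sqrt{L_{\max}w_j})$, with $a$ the normalizing constant. The bracket is then at most $2[\mathcal Q(\theta)-\mathcal Q(\theta^*)]$, so the contraction in Lemma 4.1 is reached at cost $\mathcal O(n/a)$. By Cauchy–Schwarz, this is $\mathcal O(N)$ with $T$ replaced by $nL_{\max}$. Using the better of the two solvers replaces $\kappa$ by $\min\{T,nL_{\max}\}/\mu$ in Theorem 4.3, except inside $K$.

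### 4.2 Lower Bound

An algorithm here is any randomized procedure that adaptively chooses triples $(i,j,\theta)$, receives $\nabla_jf_i(\theta)$, and outputs a point. It knows $\mathcal R$ and all parameters, including $q$. Its query points are unrestricted.

**Theorem 4.6.** *There are universal constants $c,C>0$ with the following property. Let $1\le q\le k/2$, $\kappa\ge20$, and $\Lambda=\log(\Delta_0/\epsilon)\ge C\log(nk\kappa)$. Put*

$$q'=\min\Big\{q,\Big\lfloor\frac{\Lambda}{C\log(nk\kappa)}\Big\rfloor\Big\}.$$

*There are a block size and a number $\lambda>0$ such that the following holds for $\mathcal R(\theta)=\lambda\sum_j\|\theta_j\|$. Suppose that an algorithm makes at most $m$ queries. Suppose also that, on every instance satisfying Assumptions 2.1–2.4 with $\operatorname{gap}(0)\le\Delta_0$, its output has gap at most $\epsilon$ with probability at least $1/2$. Then*

$$m\ge c\Big[q'nk+\sqrt{qq'\,nk\kappa}+q\Big(\sqrt{n\kappa}+\frac n{\log(2n)}\Big)\Lambda\Big].$$

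The proof is in Appendix D. For the middle term, every block contains a long chain, and the chains look identical until they have been followed to the end. The last coordinate of one hidden chain then activates forces that hold all the other chains exactly at zero. The instances need large blocks. They satisfy strict complementarity, since $\nabla_j\mathcal F(\widehat\theta)=0$ off the support.

**Corollary 4.7.** *Let $q\le k/2$, $\kappa\ge20$ and $\log(\Delta_0/\epsilon)\ge Cq\log(nk\kappa)$. Over all block sizes, the worst case number of partial gradients needed to reach accuracy $\epsilon$ with probability $1/2$ is*

$$q\big(nk+\sqrt{nk\kappa}\big)+q\big(n+\sqrt{n\kappa}\big)\log\frac{\Delta_0}{\epsilon},$$

*up to a factor $\mathcal O(\log^3(nk\kappa))$ that does not depend on $\epsilon$.*

*Proof.* Here $q'=q$ in Theorem 4.6. In Theorem 4.3 we have $q^2\sqrt{n\kappa}=\mathcal O(q\sqrt{n\kappa}\,\Lambda)$. By Markov's inequality, Algorithm 3 stops within twice the bound on its expected cost with probability at least $1/2$. ∎

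## A Proof of Lemma 4.1

Let $\theta^*$ minimize $\mathcal Q$. Fix an iteration, condition on the past, and put

$$E_l=\mathcal Q(\widetilde\theta^l)-\mathcal Q(\theta^*),\qquad Z=\|z-\theta^*\|_{1/w}^2,\qquad D_l=\mathcal F(\widetilde\theta^l)-\mathcal F(\bar\theta)-\langle\nabla\mathcal F(\bar\theta),\widetilde\theta^l-\bar\theta\rangle.$$

A superscript $+$ denotes the value after the iteration.

The estimator $v$ is unbiased for $\nabla\mathcal F(\bar\theta)$. Bound the variance in each group by the second moment, and use that each $f_i$ is convex and $T$-smooth. This gives

$$\mathbb E\|v-\nabla\mathcal F(\bar\theta)\|_w^2\le\sum_l\frac{s_l}T\,\mathbb E_i\|\nabla f_i(\bar\theta)-\nabla f_i(\widetilde\theta^l)\|^2\le\sum_l2s_lD_l=N\sum_l\beta_lD_l.\tag{A.1}$$

In the norm $\|\cdot\|_{1/w}$, the function $\mathcal F$ is $(s_1+s_2)$-smooth, and $\alpha(s_1+s_2)\le N/2$. Also, $\bar\theta^+=\alpha(z^++\sum_l\beta_l\widetilde\theta^l)$ is a convex combination. Hence

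$$\frac{\mathcal Q(\bar\theta^+)}\alpha\le\frac{\mathcal F(\bar\theta)}\alpha+\langle\nabla\mathcal F(\bar\theta),z^+-z\rangle+\frac N4\|z^+-z\|_{1/w}^2+\psi(z^+)+\sum_l\beta_l\psi(\widetilde\theta^l).\tag{A.2}$$

Since $\psi$ is 1-strongly convex in the same norm, the definition of $z^+$ gives

$$\langle v,z^+-\theta^*\rangle+\psi(z^+)+\frac N2\|z^+-z\|_{1/w}^2+\frac{N+1}2Z^+\le\psi(\theta^*)+\frac N2Z.\tag{A.3}$$

Combine (A.2) and (A.3) with

$$\langle\nabla\mathcal F(\bar\theta)-v,z^+-z\rangle-\frac N4\|z^+-z\|_{1/w}^2\le\frac1N\|v-\nabla\mathcal F(\bar\theta)\|_w^2 ,$$

take expectations, and apply (A.1). We obtain

$$\mathbb E\Big[\frac{\mathcal Q(\bar\theta^+)}\alpha+\frac{N+1}2Z^+\Big]\le\frac{\mathcal F(\bar\theta)}\alpha+\langle\nabla\mathcal F(\bar\theta),\theta^*-z\rangle+\sum_l\beta_lD_l+\psi(\theta^*)+\sum_l\beta_l\psi(\widetilde\theta^l)+\frac N2Z.$$

Because $z+\sum_l\beta_l(\widetilde\theta^l-\bar\theta)=\bar\theta$, the first three terms on the right equal

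$$\mathcal F(\bar\theta)+\langle\nabla\mathcal F(\bar\theta),\theta^*-\bar\theta\rangle+\sum_l\beta_l\mathcal F(\widetilde\theta^l)\le\mathcal F(\theta^*)+\sum_l\beta_l\mathcal F(\widetilde\theta^l).$$

Therefore

$$\frac1\alpha\,\mathbb E[\mathcal Q(\bar\theta^+)-\mathcal Q(\theta^*)]+\frac{N+1}2\,\mathbb EZ^+\le\sum_l\beta_lE_l+\frac N2Z.\tag{A.4}$$

Let $\Psi=3N(E_1+E_2)+\frac{N+1}2Z$. The refresh rule gives

$$3N\,\mathbb EE_l^+=(3N-\beta_l-\tfrac12)E_l+(\beta_l+\tfrac12)\,\mathbb E[\mathcal Q(\bar\theta^+)-\mathcal Q(\theta^*)].$$

Since $\sum_l(\beta_l+\frac12)=1/\alpha$, inequality (A.4) yields

$$\mathbb E\Psi^+\le(3N-\tfrac12)(E_1+E_2)+\tfrac N2Z\le\Big(1-\frac1{6N}\Big)\Psi.$$

Initially $\Psi\le8N[\mathcal Q(\theta)-\mathcal Q(\theta^*)]$ by strong convexity. After $\lceil20N\rceil$ iterations, $\mathbb EE_1$ is therefore at most $\frac83e^{-10/3}<\frac18$ times the initial error.

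For nonempty $I_l$ we have $N\ge n|I_l|$ and $N^2\ge n|I_l|s_l$, so the refresh probability is at most $1/(n|I_l|)$. A refresh costs $n|I_l|$. Each iteration thus has expected cost at most $6$, and the initialization costs $nk\le N$. ∎

## B Proof of Lemma 4.2

A weight changes only while it is below $\bar w$, and it at most doubles. One iteration increases the total weight by at most $\|g\|_w^2/\sigma^2\le\bar w$. Hence $\sum_{j\notin V}w_j\le(1+4H)\bar w\le5000/\mu$. This proves the first claim.

If $x^+$ is accepted, then $\mathcal P(x^+)\le\mathcal P(x)+\langle g,x^+-x\rangle\le\mathcal P(x)+6\delta$. The total increase is at most $24H\delta=0.24\mu\rho^2$. This proves the second claim.

For the last claim, let $J_0=\{j\notin\mathcal A:\|\widehat\theta_j\|>\rho/k\}$, so that $|J_0|\le b$. By the choice of $V$, the input $x$ satisfies

$$\|x-c\|\le\|x_{(\mathcal A\cup J_0)^c}\|\le\rho+\|\widehat\theta_{(\mathcal A\cup J_0)^c}\|\le2\rho.$$

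Thus $u=\widehat\theta-c$ has norm at most $3\rho$.

In a given iteration, let $J=\{j\in J_0:w_j<\bar w\}$. Call the iteration *informative* if $\|g_J\|>\sigma$. Such an iteration multiplies $\prod_{j\in J_0}w_j$ by

$$\prod_{j\in J}\big(1+\min\{1,\|g_j\|^2/\sigma^2\}\big)\ge2.$$

Each weight grows by a factor less than $2k$ in total. So at most $b\log_2(2k)\le H$ iterations are informative.

Consider any other iteration. For $j\notin J$, either $w_j\ge\bar w$, or $j\notin V\cup J_0$. In the second case $\|u_j\|=\|\widehat\theta_j\|\le\rho/k$. Consequently

$$\tau^2\sum_{j\notin J}\frac{\|u_j\|^2}{w_j}\le\tau^2\Big(\frac{9\rho^2}{\bar w}+k\cdot\frac{\rho^2}{k^2}\cdot\frac k{\bar w}\Big)=\frac{10\tau^2\rho^2}{\bar w}=\delta.$$

Write $G=\|g\|_w^2$, and recall that $x_j^+-y_j=w_j(e_j-g_j)$. We have

$$\begin{aligned}
\langle g,x^+-y\rangle&\le-\tfrac34G+\|e\|_w^2\le-\tfrac34G+\delta,\\
-\tau\langle g_{J^c},u\rangle&\le\tfrac14G+\delta,\\
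-\tau\langle g_J,u\rangle&\le3\tau\rho\sigma\le\sqrt{\delta(\delta+G)}\le\tfrac12G+\delta.
\end{aligned}$$

The first two lines use Young's inequality. Let $v=(1-\tau)x+\tau\widehat\theta=y+\tau u$. Adding the three lines gives

$$\langle g,x^+-v\rangle\le3\delta.\tag{B.1}$$

Since $g\in\partial\mathcal P(x^+)$, we have $\langle g,x^+-\widehat\theta\rangle\ge0$. Then (B.1) implies $(1-\tau)\langle g,x^+-x\rangle\le3\delta$. As $\tau\le1/2$, the point $x^+$ is accepted. By (B.1) and convexity,

$$\operatorname{gap}(x^+)\le\operatorname{gap}(v)+3\delta\le(1-\tau)\operatorname{gap}(x)+3\delta.$$

At least $3H$ iterations obey this recursion. Each of the at most $H$ others adds at most $6\delta$. The final gap is therefore at most

$$e^{-3}\frac{\mu\rho^2}2+3H\delta+6H\delta\le(0.05+0.18)\frac{\mu\rho^2}2\le\frac\mu2\Big(\frac\rho2\Big)^2.\qquad∎$$

## C Proof of Theorem 4.3

Every adopted pair comes from Check and is valid, so the output is correct. The rule for enlarging $\mathcal A$ ensures that

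$$\mathcal A\subseteq\{j:\|\widehat\theta_j\|>\sqrt{2\epsilon/\mu}\},\qquad \|\widehat\theta_j\|\le3\rho\quad\text{for }j\notin\mathcal A.\tag{C.1}$$

In particular $|\mathcal A|\le q$.

We will use the following fact twice. Suppose that each repetition of a loop at least halves a nonnegative error in conditional expectation. Suppose also that the loop stops, at the latest, when the error is at most $1/M$ times a bound on its initial value, where $M\ge2$. By Markov's inequality, it runs more than $t$ times with probability at most $M2^{-t}$. So its expected number of repetitions is $\mathcal O(\log M)$.

**Step 1: the restricted solution.** Let $h=\|\widehat\theta_{\mathcal A^c}\|$. For $j\in\mathcal A$, the optimality conditions and the monotonicity of $\partial r_j$ give

$$\langle\nabla_j\mathcal F(\theta^{\mathcal A})-\nabla_j\mathcal F(\widehat\theta),\theta_j^{\mathcal A}-\widehat\theta_j\rangle\le0.$$

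Hence

$$\mu\|\theta^{\mathcal A}-\widehat\theta\|^2\le\langle\nabla\mathcal F(\theta^{\mathcal A})-\nabla\mathcal F(\widehat\theta),-\widehat\theta_{\mathcal A^c}\rangle\le T\|\theta^{\mathcal A}-\widehat\theta\|\,h,$$

and so

$$\|\theta^{\mathcal A}-\widehat\theta\|\le\kappa h.\tag{C.2}$$

**Step 2: the cost of a restricted solve.** By (C.1) and (C.2), $\|x_{\mathcal A}-\theta^{\mathcal A}\|\le4\kappa\sqrt k\,\rho$. By (3.2), the restricted gap after the first restricted Check is at most $\mu K^2\rho^2/2$.

Suppose that $z$ has restricted gap $E$. Consider the subproblem with $y=z$ and $w_j=4/\mu$. Its error at $z$ is at most $E$. Its minimum exceeds the restricted minimum by at most $\frac\mu8\|z-\theta^{\mathcal A}\|^2\le E/4$. By Lemma 4.1, one call to Solve leaves an expected restricted gap of at most $3E/8$, at expected cost $\mathcal O(|\mathcal A|(n+\sqrt{n\kappa}))$.

By (3.2), the required radius is certified once the restricted gap is below $e^{-2\ell}K^{-\mathcal O(1)}\mu\rho^2$. This takes $\mathcal O(\ell)$ calls in expectation. Including the full Check, the expected cost of step 1 of a round is

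$$\mathcal O\big((|\mathcal A|+1)(n+\sqrt{n\kappa})\,\ell\big)=\mathcal O\big(nk+q(n+\sqrt{n\kappa})\log K\big).\tag{C.3}$$

**Step 3: at most $q$ rounds stall.** By (3.2) and (C.2), $\rho'\le e^{-\ell}\rho/2+2\kappa^2h$. In a stalled round this gives $\rho'\le4\kappa^2h$. The search therefore starts from a radius $\bar\rho\le4\kappa^2h$. Some block $j$ that was outside $\mathcal A$ at the start of the round has

$$\|\widehat\theta_j\|\ge h/\sqrt k\ge4\bar\rho/K.$$

The search ends with a valid pair $(x,\rho)$ with $\rho\le\bar\rho/K$. Then $\|x_j\|\ge3\bar\rho/K>2\rho$, so $j$ joins $\mathcal A$ unless the algorithm stops. These blocks are distinct for distinct stalled rounds, so at most $q$ rounds stall.

**Step 4: the guesses $b$ sum to $\mathcal O(q)$.** For a search with starting radius $\bar\rho$, let

$$b^*=\big|\{j\notin\mathcal A:\|\widehat\theta_j\|>\bar\rho/K^2\}\big|.$$

All radii passed to Halve exceed $\bar\rho/(2\kappa K)$, and $2\kappa k\le K$. If $b\ge b^*$, the last claim of Lemma 4.2 thus applies to every call. The final $z$ is then within $\bar\rho/(2\kappa K)$ of $\widehat\theta$, and the search ends.

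The values of $b$ tried therefore sum to at most $4\max\{1,b^*\}$. Each is at most $2q$, so $|V|\le3q$.

By (C.1), block $j$ is counted in $b^*$ only if $\|\widehat\theta_j\|/3\le\bar\rho<K^2\|\widehat\theta_j\|$. Successive starting radii decrease by a factor of at least $K\ge16$. So each block is counted in at most three searches. The sum of all values of $b$ tried during the whole run is at most $4(q+3q)=16q$.

**Step 5: the cost of an iteration of Halve.** This bound must also hold when $b$ is too small. By the second claim of Lemma 4.2, every accepted point in a search has gap at most $(\frac12+0.24\cdot\frac43)\mu\bar\rho^2\le\mu\bar\rho^2$. It thus lies within $2\bar\rho$ of $\widehat\theta$.

The center $c$ is the restriction of such a point to $V\supseteq\mathcal A$. By (C.1), $\|x-c\|\le7\sqrt k\,\bar\rho$. Therefore

$$\mathcal Q(x)-\min\mathcal Q\le\operatorname{gap}(x)+\frac{k\tau^2}{2\bar w}\|x-c\|^2\le2k^2\mu\bar\rho^2.$$

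Let $\rho>\bar\rho/(2\kappa K)$ be the radius passed to Halve. By (3.2) and $w_j<2\bar w$, the test $\|e\|_w^2\le\delta$ succeeds once the error in $\mathcal Q$ is at most

$$\frac\delta{4\bar wT}=\frac{\mu\rho^2}{4\cdot10^5\,\kappa}.$$

The ratio of these two bounds is $K^{\mathcal O(1)}$. By Lemma 4.1 and (4.1), an iteration has conditional expected cost $\mathcal O((nk+\sqrt{nk\kappa}+q\sqrt{n\kappa})\log K)$.

**Step 6: summation.** A guess $b$ leads to $\mathcal O(\log K)$ calls to Halve, each with $\mathcal O(b\log K)$ iterations. By Steps 4 and 5, all searches together have expected cost

$$\mathcal O\big(q(nk+\sqrt{nk\kappa}+q\sqrt{n\kappa})\log^3K\big).$$

By (C.3) and Step 3, this also covers step 1 of the stalled rounds and of the last round.

Every other round divides $\rho$ by at least $e^\ell$, at expected cost $\mathcal O(q(n+\sqrt{n\kappa})\ell)$. The first radius is at most $2\kappa\sqrt{2\Delta_0/\mu}$. So the values of $\ell$ in these rounds sum to at most $\frac12\log(\Delta_0/\epsilon)+\log(2\kappa)$. Adding the two contributions proves the theorem. ∎

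## D Proof of Theorem 4.6

We give one random family of instances for each of the three terms. The largest of the three lower bounds is at least a third of their sum.

### D.1 Common Framework

Normalize $\mu=1/2$ and $T=\kappa/2$. Put $A=\kappa/(20n)$, so that $A\ge1/n$. Define

$$h_\gamma(t)=\int_0^t\min\{s_+,\gamma\}\,ds,\qquad h=h_1 .$$

These functions are convex, nonnegative, Lipschitz and 1-smooth, and they vanish for $t\le0$.

A *coordinate* is an inner product $\langle u,\theta_j\rangle$ with a hidden unit vector $u$. The hidden vectors of each block form a uniformly random orthonormal family. These families are independent of each other and of the discrete random choices made below, which we call *secrets*. The numbers $\lambda,\zeta>0$ are taken sufficiently small, independently of the block size.

Each construction gives nonnegative convex functions $\phi_1,\dots,\phi_n$ of finitely many coordinates. They are $6nA$-smooth and $G$-Lipschitz, with $G$ independent of the block size. Each construction also exhibits the minimizer $\widehat\theta$ of

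$$\tfrac12\|\theta\|^2+\frac1n\sum_i\phi_i(\theta)+\lambda\sum_j\|\theta_j\|.$$

**Bounded queries.** Let $\pi_0$ be a smooth radial 1-Lipschitz map that is the identity on the unit ball and takes values in the ball of radius 2. It can be chosen with a $C_0$-Lipschitz Jacobian, where $C_0$ is independent of the dimension. Take $B\ge\max\{2GC_0,\|\widehat\theta\|+1\}$, and let $\pi$ apply the map $v\mapsto B\pi_0(v/B)$ to each block separately. Define

$$f_i(\theta)=\tfrac12\|\theta\|^2+\phi_i(\pi(\theta)).$$

The curvature of $\pi$ changes the convexity and smoothness constants by at most $GC_0/B\le1/2$. So $f_i$ is $\frac12$-strongly convex, and it is smooth with constant $6nA+\frac32\le\kappa/2$. The minimizer is still $\widehat\theta$, because $\pi$ is the identity near it.

The partial gradient $\nabla_jf_i(\theta)$ can be computed from $\theta$ and $\nabla_j\phi_i(\pi(\theta))$. Also, $\|\theta-\widehat\theta\|\ge\|\pi(\theta)-\widehat\theta\|$. To bound the distance of the output from $\widehat\theta$, we may therefore assume that the algorithm queries the $\phi_i$, and that all blocks of its queries and output have norm at most $2B$.

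**The ideal oracle.** For each family we describe an ideal oracle. It interprets queries as guesses at the secrets, announces whether they are right, and reveals hidden vectors after right guesses. It then answers using revealed data only.

Call a point *quiet* if each coordinate that is unrevealed when the point is chosen has absolute value at most $\zeta/(k+2)$. We will check that the ideal and true answers agree at quiet points.

Condition on the secrets and on the history of the ideal interaction. The unrevealed vectors of a block are then a uniformly random orthonormal family in the orthogonal complement of the revealed ones. With $M_0$ hidden vectors in total and block size $d_0$, an unrevealed coordinate of the next point has second moment at most $4B^2/(d_0-M_0)$.

We may assume that $m$ is below the bound being proved. For large $d_0$, Chebyshev's inequality and a union bound show that all queries and the output are quiet with probability at least $7/8$. On this event the true and ideal interactions coincide.

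Each family has *final* coordinates, whose value at $\widehat\theta$ is some $X>0$, and a bound $\operatorname{gap}(0)\le\mathcal P(0)\le\Gamma$. If a final coordinate is unrevealed, a quiet output has gap at least $X^2/16$. We will check that

$$16\Gamma/X^2<e^\Lambda.\tag{D.1}$$

Rescale the variables and the objective so that the strong convexity constant is $\mu$ and $\Gamma$ becomes $\Delta_0$. Such an output then has gap greater than $\epsilon$. One small $\lambda$ serves all three families after rescaling. Hence *a successful algorithm reveals all final coordinates in the ideal interaction with probability at least $3/8$.*

**Lemma D.1.** *Consider a collection of secrets. Suppose that each, when first guessed, is conditionally uniform on at least $M$ values. Suppose also that, while it is being guessed, only the correctness of the guesses is learned about it. Then the expected number of secrets guessed correctly is at most $4/M$ times the expected number of guesses.*

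*Proof.* A guess preceded by fewer than $M/2$ wrong guesses at the same secret is right with conditional probability at most $2/M$. Every other right guess can be charged to at least $M/2$ wrong guesses of its own. ∎

### D.2 The Term $q'nk$

Draw distinct blocks $j_1,\dots,j_{q'}$ uniformly, and draw independent uniform indices $i_1,\dots,i_{q'}$. Let $x_r$ be a coordinate in block $j_r$, and let $x_0\equiv1$. With $\gamma_r=(8nk)^{-r}$, define

$$\phi_i=\sum_{r=1}^{q'}\sum_{l=1}^kh_{\gamma_r}\big(x_{r-1}-2l\gamma_r-\mathbf 1\{(i,l)=(i_r,j_r)\}\,x_r\big).$$

For fixed $r$, the terms with indicator zero have curvature on the disjoint intervals $x_{r-1}\in[2l\gamma_r,(2l+1)\gamma_r]$. Together, all such terms are 1-smooth. The remaining terms form part of a path and are 4-smooth. So $\phi_i$ is smooth with constant $5\le6nA$.

Set $X_0=1$ and

$$X_r=\gamma_r/n-k\gamma_{r+1}\mathbf 1\{r<q'\}-\lambda\in[6k\gamma_{r+1},8k\gamma_{r+1}].$$

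At the point with $x_r=X_r$, every argument of $h_{\gamma_r}$ is at least $(4k-1)\gamma_r\ge\gamma_r$. The derivative of the objective in $x_r$ is therefore

$$X_r+\lambda-\gamma_r/n+k\gamma_{r+1}\mathbf 1\{r<q'\}=0.$$

So this point is $\widehat\theta$, and it has $q'$ nonzero blocks. The final coordinate is $x_{q'}$, and we may take $\Gamma=1$. Condition (D.1) follows from $\Lambda\ge Cq'\log(nk\kappa)$.

Suppose that $x_1,\dots,x_{r-1}$ are revealed. A query $(i,j,\theta)$ makes at most two guesses at $(i_r,j_r)$. One is $(i,j)$. The other is $(i,l)$, if $x_{r-1}$ is within $\zeta$ of $[2l\gamma_r,(2l+1)\gamma_r]$; at most one $l$ qualifies. A right guess reveals $x_r$. The ideal answer is computed with all unrevealed coordinates replaced by the constant zero, which removes all dependence on unrevealed secrets.

At a quiet point, all terms with index greater than $r$ vanish locally. If both guesses are wrong and $i\ne i_r$, the term containing $-x_r$ does not occur in $\phi_i$. If both are wrong and $i=i_r$, then $j\ne j_r$, and the slope of that term is unchanged when $x_r$ is set to zero. So the ideal answer is the true one.

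Each secret is uniform on at least $nk/2$ values. By Lemma D.1 and Markov's inequality, $3/8\le16m/(q'nk)$. Thus $m=\Omega(q'nk)$.

### D.3 The Term $\sqrt{qq'\,nk\kappa}$

Let $b=\lfloor q/q'\rfloor$ and $k'=\lfloor k/b\rfloor\ge2q'$. Put

$$D=\Big\lfloor\sqrt{A/(160k')}\Big\rfloor.$$

If $D<2$, then $\kappa=\mathcal O(nk/b)$, and the desired bound follows from Section D.2. So assume $D\ge2$. We use $b$ independent copies of the following construction, on disjoint groups of $k'$ blocks.

**Coordinates.** A copy has stages $r=1,\dots,q'$. Draw distinct blocks $j_1,\dots,j_{q'}$ of the group uniformly. In stage $r$, every block $j$ of the group has a chain of coordinates $x_{r,j,1},\dots,x_{r,j,D}$. The *key* of the stage is $y_r=x_{r,j_r,D}$, and $y_0\equiv1$. Put

$$X_r=2^{-r},\qquad a_r=8DX_r\quad(r\le q'),\qquad a_{q'+1}=0,\qquad \nu_r=1+\frac\lambda{X_r\sqrt D}\le2.$$

The intended minimizer has $x_{r,j_r,t}=X_r$ for all $r$ and $t$, and is zero in all orthogonal directions. Over all copies, it has $bq'\le q$ nonzero blocks.

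**Terms.** Define

$$\chi(s,p)=h\big(\operatorname{dist}((s,p),\mathcal C)\big),\qquad \mathcal C=\{(s,p):s\le0,\ s+p\le0\}.$$

This is the Moreau envelope of the distance to a convex set, so it is convex, 1-smooth and 1-Lipschitz. Projecting onto $\mathcal C$ shows that

$$\chi(s,p)=h(s)\ \text{ if }p\le0,\qquad \nabla\chi(s,p)=\tfrac{s+p}2(1,1)\ \text{ if }p\ge|s|\text{ and }s+p\le\sqrt2.\tag{D.2}$$

Stage $r$ has three kinds of terms.

*Links.* There is a link $e=(j,t)$ for every $j$ and every $1\le t\le D$, except $(j_r,D)$. With $x_{r,j,D+1}\equiv0$, its term is

$$A\,\chi\big(x_{r,j,t}-x_{r,j,t+1}-\zeta,\ \eta_e(y_r-X_r/2)\big),\qquad \eta_e=\frac{4F_e/A+2\zeta}{X_r}.$$

Here $F_e=a_r$ if $j\ne j_r$, and $F_e=a_r-t\nu_rX_r$ if $j=j_r$. We have $0<F_e\le a_r$ and $\eta_e\le40D/A$. Since $k'D^2\le A/160$,

$$\sum_eF_e\eta_e\le a_r/4,\qquad \sum_e\eta_e^2\le1.\tag{D.3}$$

*Drive.* This is the term

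$$\frac{a_r}{X_r-\zeta}\,h\Big(y_{r-1}-\sum_jx_{r,j,1}-\zeta\Big).$$

*Balance.* This is the term

$$\frac{\xi_r}{X_r-\zeta}\,h(y_r-\zeta),\qquad \xi_r=a_r-D\nu_rX_r-\sum_eF_e\eta_e-a_{r+1}.$$

The three subtracted quantities are at most $a_r/4$, $a_r/4$ and $a_r/2$. So $0\le\xi_r\le a_r$.

Each link with $t<D$ has an independent uniform *owner* in $\{1,\dots,n\}$. All other terms have owner 1. Let $\phi_i$ be $n$ times the sum of the terms owned by $i$.

**Smoothness.** The linear map giving the first arguments of all links has squared norm at most 4. By (D.3), the map giving the second arguments has squared norm at most 1. So any sum of links is $5A$-smooth. Different drives use disjoint coordinates, and so do different balance terms. Together they contribute at most $16D(k'+1)+16D\le A$. Hence $\phi_i$ is $6nA$-smooth.

**The minimizer.** At the intended point, link $e$ has arguments $s=-\zeta$ and $p=2F_e/A+\zeta$. By (D.2), it contributes $F_e$ to the derivative in $x_{r,j,t}$ and $-F_e$ to the derivative in $x_{r,j,t+1}$. It also contributes $F_e\eta_e$ to the derivative in $y_r$. The drive contributes $-a_r$ to each $x_{r,j,1}$ and $a_r$ to $y_{r-1}$.

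In a block $j\ne j_r$, these contributions cancel along the whole chain. In block $j_r$, the quadratic term and the regularizer add $\nu_rX_r$ at each coordinate. For $t<D$, this cancels the decrease of $F_e$ along the chain. At the key, the total derivative is

$$-\big(a_r-(D-1)\nu_rX_r\big)+\nu_rX_r+\sum_eF_e\eta_e+a_{r+1}+\xi_r=0.$$

So the intended point is $\widehat\theta$.

The final coordinates are the keys $y_{q'}$ of the $b$ copies, and $X=2^{-q'}$. At $\theta=0$ only the first drives are nonzero, so we may take $\Gamma=8Db$. Condition (D.1) again follows from $\Lambda\ge Cq'\log(nk\kappa)$.

**The ideal oracle.** When stage $r$ of a copy begins, the first coordinates of all its chains are revealed. A query $(i,j,\theta)$ is a guess that $i$ owns the first unpassed link $(j,t)$ with $t<D$ in this stage, if there is one. A right guess *passes* the link and reveals $x_{r,j,t+1}$.

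Passing link $(j,D-1)$ *completes* the chain, and counts as a guess that $j=j_r$. If this guess is right, all data of the stage are revealed and the next stage begins.

Among the terms owned by $i$, the ideal answer uses:

- all terms of finished stages;
- the drive of the current stage;
- the passed links of the current stage and the last links of its completed chains, with $\chi(s,p)$ replaced by $h(s)$.

These terms depend only on revealed data.

At a quiet point, the key of an unfinished stage is less than $X_r/2$. By (D.2), each of its links locally equals $Ah(s)$, which involves only the link's own block. In block $j$, the first unpassed link is either passed by this query or is not owned by $i$. All later links of that block have $s<0$. The current balance term and all terms of later stages also vanish locally. So the ideal answer is the true one.

**Counting.** By Lemma D.1, the expected number of passed links is at most $4m/n$. The expected number of completed chains is thus at most $4m/(n(D-1))$. Each $j_r$ is uniform on at least $k'/2$ blocks. A second use of Lemma D.1 bounds the expected number of finished stages by $32m/(nk'(D-1))$.

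All $bq'$ stages must finish with probability at least $3/8$. By Markov's inequality,

$$m=\Omega\big(bq'nk'(D-1)\big)=\Omega\big(q'nk\sqrt{Ab/k}\big)=\Omega\big(\sqrt{qq'\,nk\kappa}\big).$$

### D.4 The Term Proportional to $\Lambda$

This is the usual chain argument (compare [17]), applied in $q$ known blocks. Let $\omega\in(0,1)$ satisfy $4\omega/(1-\omega)^2=A$. Then

$$\log(1/\omega)=2\operatorname{arsinh}(A^{-1/2})\le\min\{2/\sqrt A,\ \log(9n)\}.$$

Put $D=\lfloor\Lambda/(4\log(1/\omega))\rfloor$, which is at least 1 when $C$ is large.

In each of the first $q$ blocks, take coordinates $x_1,\dots,x_D$, and let $x_0\equiv1$. Set $\nu=1+\lambda/\|(\omega,\dots,\omega^D)\|\le2$ and $F_t=\nu\sum_{s=t}^D\omega^s$. For $t=1,\dots,D$, link $t$ is the term

$$\frac{F_t}{\omega^{t-1}-\omega^t-\zeta}\,h(x_{t-1}-x_t-\zeta).$$

Its coefficient is at most $4\omega/(1-\omega)^2=A$. Give each link an independent uniform owner, and let $\phi_i$ be $n$ times the sum of the links owned by $i$. Then $\phi_i$ is $4nA$-smooth.

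At $x_t=\omega^t$, the derivative of the objective in $x_t$ is $\nu\omega^t-F_t+F_{t+1}=0$, where $F_{D+1}=0$. So this point is $\widehat\theta$. The final coordinates are the $q$ coordinates $x_D$, and we may take $\Gamma=qA/2$. Condition (D.1) holds because $\omega^{-2D}\le e^{\Lambda/2}$ and $8qA<e^{\Lambda/2}$.

A query $(i,j,\theta)$ is a guess at the owner of the first unpassed link in block $j$. A right guess passes the link and reveals its new coordinate. The ideal answer uses only passed links. At a quiet point it equals the true answer, since all links beyond the one being guessed vanish locally.

All $qD$ links must be passed with probability at least $3/8$. Lemma D.1 and Markov's inequality give

$$m=\Omega(nqD)=\Omega\Big(q\Big(\sqrt{n\kappa}+\frac n{\log(2n)}\Big)\Lambda\Big).$$

Together with Sections D.2 and D.3, this proves Theorem 4.6. ∎
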